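# Sharp Sum-Rate Bounds for Discrete Memoryless Z Interference Channels under the Mutual Information Condition for Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers discrete memoryless Z interference channels that satisfy $I(X_2;Y_1|X_1)\le\rho I(X_2;Y_2)$ for all product inputs, where $0<\rho\le1$. Zhu and Chen left open whether the case $\rho=1$ makes treating interference as noise sum-rate optimal. We show that no $\rho>0$ does, and we determine exactly how the formula can fail. When the Han–Kobayashi sum rate and the sum-rate capacity are divided by the rate of treating interference as noise, the closure of the set of resulting pairs is an explicit pentagon, which degenerates to a parallelogram at $\rho=1$. The suprema of the two ratios are $1+\rho/2$ and $1+\rho$. We also show that, for the objective $\mu R_1+R_2$, the supremum of the ratio of capacity to the Han–Kobayashi rate is $(1+2\mu)/(1+\mu)$, both with and without the condition for $\rho=1$. A sharp bound for mixed interference follows. All suprema are over finite alphabets of unrestricted size.

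## I. Introduction

Strong interference has a single definition that serves both Gaussian and discrete channels: each input reveals at least as much to the unintended receiver as to the intended one, given the other input [2]. Weak interference is less settled. For the Gaussian Z interference channel with cross gain at most one, treating interference as noise (TIN) achieves the sum-rate capacity [3]. For a discrete memoryless Z interference channel (DMZIC), the corresponding statement is

$$C_{\rm sum}=\max_{p(x_1)p(x_2)}\{I(X_1;Y_1)+I(X_2;Y_2)\}.\tag{1}$$

Three definitions of weak interference have been considered. They follow the classical comparisons of two channels [4].

**Degraded interference.** Zhu and Chen [1] assumed the Markov chain $X_2-(X_1,Y_2)-Y_1$ and proved (1). They also treated mixed interference under this chain.

**Less noisy interference.** Formula (1) remains true if $I(U;Y_1|X_1)\le I(U;Y_2)$ for all $p(x_1)p(ux_2)$; see [1] and Farsani [5], [6].

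**The mutual information condition.** Reversing the strong interference inequality gives

$$I(X_2;Y_1|X_1)\le I(X_2;Y_2)\quad\text{for all }p(x_1)p(x_2).\tag{2}$$

Remark 1 of [1] notes that (2) describes exactly the weak regime of the Gaussian channel, and leaves open whether it implies (1).

Between TIN and capacity lies the Han–Kobayashi (HK) scheme [7]. It is within one bit of capacity for Gaussian channels [8] and is optimal for several discrete classes [9], [10]. Nair, Xia and Yazdanpanah [11] showed that it can be suboptimal for a DMZIC. Their examples concern unequally weighted sums, have gaps below two percent, and satisfy (1). Recently, a very small sum-rate gain over HK coding with Gaussian inputs was reported for a two-sided Gaussian channel [12].

Under the first two definitions, the TIN rate, the HK sum rate and the sum-rate capacity coincide. We ask in which proportions these three numbers can occur under (2), and what changes when the right side of (2) is multiplied by a factor $\rho<1$.

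Theorem 1 answers this, up to closure, for every $\rho\in(0,1]$. Under (2), the capacity can approach twice the value in (1), although the HK sum rate never exceeds $3/2$ times that value. Theorem 2 shows that, for every positive weighting of the rates, channels satisfying (2) approach the largest relative loss that the HK scheme can suffer on any DMZIC.

Our outer bound uses the Körner–Marton identity, as in [5], [6], [9]. Our main construction uses a random function as a two-source extractor, an idea of Chor and Goldreich [13]. Its codes repeat both inputs; repetition at one transmitter already appears in the two-letter example of [11].

Section II fixes notation and collects tools. Section III treats one-sided interference and ends with examples, including a small counterexample to (1). Section IV treats mixed interference, and Section V concludes. Two entropy lemmas are proved in the Appendix.

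## II. Preliminaries

### A. Discrete Memoryless Interference Channels

A discrete memoryless interference channel (DMIC) is a law $p(y_1y_2|x_1x_2)$ on finite alphabets. Codes and the capacity region are defined as in [1]. The channel is a DMZIC if $p(y_2|x_1x_2)=p(y_2|x_2)$. Logarithms are to base 2.

For a DMZIC and a distribution $p(q)p(x_1|q)p(ux_2|q)$, let $J=(J_1,J_2,J_3)$, where

$$J_1=I(X_1;Y_1|UQ),\qquad J_2=I(X_2;Y_2|Q),\qquad J_3=I(UX_1;Y_1|Q)+I(X_2;Y_2|UQ).$$

The HK region $\mathcal R_{\rm HK}$ is the closure of the set of nonnegative pairs that satisfy

$$R_1\le J_1,\qquad R_2\le J_2,\qquad R_1+R_2\le J_3\tag{3}$$

for some such distribution.

This is the full HK region. In the seven-inequality description [14], a constant auxiliary for user 1 gives (3) and four redundant inequalities. Conversely, three of the seven imply (3), since that auxiliary is independent of $(U,X_2,Y_2)$ given $Q$. By enlarging $Q$, any convex combination of attainable triples $J$ is attainable.

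Taking $U$ constant gives the TIN region $\mathcal R_{\rm TIN}$. Let $S_{\rm TIN}(\mu)\le S_{\rm HK}(\mu)\le C(\mu)$ be the maxima of $\mu R_1+R_2$ over the TIN, HK and capacity regions. For $\mu=1$ we write $S_{\rm TIN}$, $S_{\rm HK}$ and $C_{\rm sum}$. Thus $S_{\rm TIN}$ is the right side of (1).

### B. Existing Results

- *Multi-letter formula* [15]. For independent $X_1^n,X_2^n$, the rates $R_j=\frac1nI(X_j^n;Y_j^n)$ lie in the capacity region. The supremum of their sums is $C_{\rm sum}$.
- *Körner–Marton identity* (see [6, Lemma 1]). For any $A$, with $U_i=(A,Y_1^{i-1},Y_{2,i+1}^n)$,
$$H(Y_2^n|A)-H(Y_1^n|A)=\sum_{i=1}^n\big[H(Y_{2i}|U_i)-H(Y_{1i}|U_i)\big].\tag{4}$$
- *Costa–El Gamal lemma* [2]. If $I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)$ for all product inputs, then $I(X_1^n;Y_1^n|X_2^n)\le I(X_1^n;Y_2^n|X_2^n)$ for all independent $X_1^n,X_2^n$.

### C. Useful Properties of Flat Distributions and Random Matrices

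A distribution is *$m$-flat* if it is uniform on $m$ points.

- **(P1)** A distribution whose probabilities are at most $1/m$ is a mixture of $m$-flat distributions, since these are the vertices of the corresponding polytope.
- **(P2)** For any integer $K\ge2$, every distribution can be written as $\theta P'+(1-\theta)P''$, where $P'$ is a mixture of $K$-flat distributions and $P''$ has fewer than $K$ atoms. Indeed, while at least $K$ atoms remain, subtract the largest possible multiple of a flat distribution on $K$ of them.
- **(P3)** Let $V$ be uniform on $\mathbb F_2^n$, let $G$ be an independent uniform $m\times n$ binary matrix, and let $U$ be a function of $V$ with at most $2^{n-m}$ values. Then $H(GV|GU)\ge m-1$.

Property (P3) is a form of the leftover hash lemma [16]. If $V'$ is a conditionally independent copy of $V$ given $U$, then $\Pr(V=V')\le2^{-m}$, so $\Pr(GV=GV')\le2^{1-m}$. Entropy is at least minus the logarithm of the collision probability, and Jensen's inequality gives the claim.

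## III. The DMZIC with $\rho$-Weak Interference

### A. Channel Model and Sum-Rate Bounds

**Definition 1.** Let $0<\rho\le1$. A DMZIC is *$\rho$-weak* if $I(X_2;Y_1|X_1)\le\rho I(X_2;Y_2)$ for all product inputs.

**Theorem 1.** *Fix $0<\rho\le1$. As the channel ranges over all $\rho$-weak DMZICs with $S_{\rm TIN}>0$, the closure of the set of pairs*

$$(h,c)=\left(\frac{S_{\rm HK}}{S_{\rm TIN}},\frac{C_{\rm sum}}{S_{\rm TIN}}\right)$$

*is the polygon*

$$1\le h\le1+\frac\rho2,\qquad h\le c\le1+\rho,\qquad(1+\rho^2)c\le1+\rho(1+\rho)h.\tag{5}$$

The vertices of the polygon, in order, are $P_0=(1,1)$ and

$$P_1=\Big(1,\,1+\frac{\rho}{1+\rho^2}\Big),\quad P_2=\Big(1+\frac{\rho^2}{1+\rho},\,1+\rho\Big),\quad P_3=\Big(1+\frac\rho2,\,1+\rho\Big),\quad P_4=\Big(1+\frac\rho2,\,1+\frac\rho2\Big).$$

For $\rho=1$ we have $P_2=P_3$, and (5) is the parallelogram $1\le h\le\frac32$, $h\le c\le h+\frac12$.

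We prove the inequalities here and construct the channels in Section III-B. The following lemma extracts an HK rate pair from an arbitrary code.

**Lemma 1.** *For every $(R_1,R_2)$ in the capacity region of a DMZIC, there are numbers $0\le a\le r\le a'$ and $b,d\ge0$ such that*

$$R_1\le a',\qquad R_2\le b,\qquad R_1+R_2\le a+b+d,\tag{6}$$

$$(a,b),\,(a',0)\in\mathcal R_{\rm TIN},\qquad(r,b)\in\mathcal R_{\rm HK},\tag{7}$$

$$a'-r\le b,\qquad(a'-r)d\le rb.\tag{8}$$

*If the channel is $\rho$-weak, we can also require $d\le\rho b$.*

*Proof.* Fano's inequality gives independent $X_1^n,X_2^n$ with $R_j\le\frac1nI(X_j^n;Y_j^n)+\epsilon_n$, where $\epsilon_n\to0$. Put $U_i=(X_1^n,Y_1^{i-1},Y_{2,i+1}^n)$. Then $U_i-(X_{1i},X_{2i})-(Y_{1i},Y_{2i})$ is a Markov chain, and

$$\begin{aligned}
n(R_1+R_2-2\epsilon_n)&\overset{(a)}\le I(X_1^nX_2^n;Y_1^n)+I(X_2^n;Y_2^n|X_1^n)-I(X_2^n;Y_1^n|X_1^n)\\
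&\overset{(b)}\le\sum_i\big[I(X_{1i}X_{2i};Y_{1i})+I(X_{2i};Y_{2i}|U_i)-I(X_{2i};Y_{1i}|U_i)\big].
\end{aligned}$$

Here $(a)$ uses independence of the inputs, and $(b)$ uses (4) and memorylessness. Let $Q$ be a uniform time index. Since $U_i$ contains $X_{1i}$, the chain rule gives

$$R_1+R_2-2\epsilon_n\le I(X_1;Y_1|Q)+I(X_2;Y_2|X_1Q)+d,\tag{9}$$

where $d=I(U;Y_1|X_1Q)-I(U;Y_2|X_1Q)$. If $d<0$, replace $U$ by a constant, which preserves (9). Thus

$$0\le d\le I(X_2;Y_1|X_1Q).\tag{10}$$

So far the argument applies to any DMIC.

Set $a=I(X_1;Y_1|Q)$, $a'=I(X_1;Y_1|X_2Q)\ge a$ and $b=I(X_2;Y_2|Q)$. For a DMZIC, $b=I(X_2;Y_2|X_1Q)$. The single-user converses and (9) give (6) up to $2\epsilon_n$. For a $\rho$-weak channel, (10) gives $d\le\rho b$. The time-sharing variables $Q$ and $(Q,X_2)$ place $(a,b)$ and $(a',0)$ in $\mathcal R_{\rm TIN}$.

The variable $U$ may depend on $X_1$, so it need not be an admissible HK auxiliary. However, the following two choices are admissible:

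1. Time sharing $Q$ with auxiliary $X_2$ gives $J\ge(a',b,a')$.
2. Time sharing $(Q,X_1)$ with auxiliary $U$ gives $J=(0,b,b+d)$.

Mix them with weights $s=d/(b+d)$ and $1-s$, taking $s=1$ if $b+d=0$. The result is $J\ge(sa',b,sa'+b)$, so $(sa',b)\in\mathcal R_{\rm HK}$. The first choice also gives $(a'-b,b)\in\mathcal R_{\rm HK}$ when $a'\ge b$. Hence $r=\max\{a,sa',a'-b\}$ satisfies (7) and (8).

The five numbers are bounded and all the conditions are closed. Passing to a convergent subsequence completes the proof. ∎

*Proof of the inequalities in Theorem 1.* Clearly $1\le h\le c$. For any HK distribution,

$$\begin{aligned}J_1+J_2+J_3={}&\big[I(X_1;Y_1|UQ)+I(X_2;Y_2|UQ)\big]\\&+\big[I(X_1;Y_1|Q)+I(X_2;Y_2|Q)\big]+I(U;Y_1|X_1Q).\end{aligned}$$

Each bracket is at most $S_{\rm TIN}$. The last term is at most $I(X_2;Y_1|X_1Q)\le\rho S_{\rm TIN}$. Adding the three inequalities in (3) gives $h\le1+\rho/2$.

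Now apply Lemma 1 to a sum-rate optimal pair, in units where $S_{\rm TIN}=1$. Then $a+b\le1$, so $x=c-1$ satisfies $x\le d\le\rho b\le\rho$.

It remains to prove the last inequality in (5). It is immediate if $x=0$, so let $x>0$. By (6)–(8),

$$h\ge b+r\ge b+\frac{a'd}{b+d}\ge b+\frac{(c-b)x}{b+x}=\frac{b^2+cx}{b+x}.$$

With $t=x/b\in(0,\rho]$, this becomes

$$x\le\phi(t),\qquad\text{where }\phi(t)=th-t^2(c-h).$$

Since $c-h\le x$, we obtain $c-h\le th/(1+t^2)\le h/2$. Therefore $\phi$ is nondecreasing on $[0,1]$, and $c-1\le\phi(\rho)$. This is the required inequality. ∎

### B. Channels That Fill the Polygon

Let $\ell$ be a large integer, and put

$$N=\ell^3,\qquad K=4N,\qquad m_2=\ell+\lceil\log\ell\rceil,\qquad\rho'=\rho(1-1/\ell).$$

We write $x\lesssim y$ for $x\le y+O(\log\ell)$, uniformly over input distributions, and $x\approx y$ when both directions hold.

For a binary vector $V$, let $\langle V\rangle=(G,GV)$, where $G$ is an independent uniform binary matrix with $m_2$ rows. The next two lemmas are proved in the Appendix.

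**Lemma 2.** *For every distribution of $V$ and every function $g$ with at most $2^\ell$ values,*

$$I(V;\langle V\rangle)\ge(1-1/\ell)H(g(V)).$$

**Lemma 3.** *There is a function $f:\mathbb F_2^N\times\mathbb F_2^N\to\mathbb F_2^\ell$ such that*

$$H(f(X,B)|X)\gtrsim I(B;\langle B\rangle)$$

*whenever $X$ is $K$-flat and $B$ is independent of $X$, with any distribution.*

In all channels below, random choices are made afresh at each use, independently of the inputs. Each receiver is told which of the listed alternatives produced its output.

Fix $0\le\alpha\le\rho^2$ and $\rho\le\sigma\le1$, and let $m_1=\lceil(1+\alpha/\rho)\ell\rceil$. The channel $W(\alpha,\sigma)$ has inputs $X_1\in\mathbb F_2^N$ and $X_2=(B,B')\in\mathbb F_2^N\times\mathbb F_2^N$. Let $F=f(X_1,B)$, padded with zeros to length $m_1$, and let $G_1$ be a uniform $m_1\times N$ binary matrix. The outputs are

$$Y_1=\begin{cases}(G_1,\;G_1X_1+F)&\text{with probability }\rho',\\ \text{erasure}&\text{otherwise,}\end{cases}\qquad Y_2=\begin{cases}\langle B\rangle&\text{with probability }\sigma,\\ \langle X_2\rangle&\text{otherwise.}\end{cases}$$

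The idea is as follows. In a single use, if both $X_1$ and $B$ carry information, Lemma 3 makes the interference $F$ unpredictable. If both inputs are repeated, $F$ stays fixed, while the fresh matrices keep delivering new information.

For any channel $W$, let $W^{[\pi]}$ be the channel that erases both outputs of $W$ with probability $1-\pi$.

**Lemma 4.** *Let $W=W(\alpha,\sigma)$ and $\lambda=(\alpha+\rho)/(\rho+\sigma)$.*

*(i) $W$ is $\rho$-weak.*

*(ii) For every $p(x_1)p(ux_2)$ there are $\theta,w\in[0,1]$ such that*

$$\begin{aligned}
I(X_1;Y_1|U)&\lesssim\theta(\alpha+\rho w)\,\ell,\\
I(UX_1;Y_1)&\lesssim[\theta(\alpha+\rho w)+\rho(1-\theta)]\,\ell,\\
I(X_2;Y_2|U)&\lesssim(1-\sigma w)\,\ell.
\end{aligned}\tag{11}$$

*(iii) For $0\le\pi\le1$, the channel $W^{[\pi]}$ has an achievable pair with $R_1\gtrsim\pi(\alpha+\rho)\ell$ and $R_2\gtrsim\pi\ell$.*

*(iv) $S_{\rm TIN}\approx(1+\alpha)\ell$, $\;S_{\rm HK}\approx(1+\lambda\rho)\ell$, and $C_{\rm sum}\approx(1+\alpha+\rho)\ell$.*

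*Proof.* (i) For each $x$ we have $I(X_2;Y_1|X_1=x)=\rho'H(f(x,B))$. Lemma 2, applied to both alternatives for $Y_2$, bounds this by $\rho I(X_2;Y_2)$.

(ii) Put $w=\max\{0,\,1-I(B;\langle B\rangle|U)/\ell\}$. The third bound follows because either alternative for $Y_2$ carries at most $m_2$ bits.

Decompose $p(x_1)$ by (P2). Let $E$ be the indicator of the component $P'$, with $\Pr(E=1)=\theta$ and $(E,X_1)$ independent of $(U,X_2)$. Let $\tilde Y=(G_1,G_1X_1+F)$. Conditioning on $E$ lowers $I(X_1;\tilde Y|U)$ and $I(UX_1;\tilde Y)$ by at most one bit.

The entropy $H(F|X_1,U=u)$ is linear in $p(x_1)$. Applying Lemma 3 for each $u$ therefore gives

$$I(X_1;\tilde Y|U,E=1)\le I(UX_1;\tilde Y|E=1)\le m_1-H(F|X_1,U,E=1)\lesssim(\alpha/\rho+w)\ell.$$

Given $E=0$, the input $X_1$ has fewer than $K$ values, so

$$I(X_1;\tilde Y|U,E=0)\le\log K,\qquad I(UX_1;\tilde Y|E=0)\le H(X_1,F|E=0)\le\log K+\ell.$$

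Averaging over $E$ and multiplying by $\rho'\le\rho$ gives the first two bounds.

(iii) Draw uniform inputs and hold them fixed for $\ell$ uses. Condition on the alternatives that occur.

Suppose receiver 1 has $j$ unerased outputs. Stack their matrices into $\mathbf G$ and their vectors into $Z$. Since $jm_1\le N-\ell$, property (P3), applied for each value of $B$, gives

$$H(Z|\mathbf G)\ge H(\mathbf GX_1|\mathbf G,B,F)\ge jm_1-1.$$

Also $H(Z|\mathbf G,X_1)\le H(F)\le\ell$. Averaging over $j$ gives $I(X_1;Y_1^\ell)\ge\pi\rho'\ell m_1-\ell-1$.

At receiver 2, stack the matrices acting on $B$ into $\mathbf G'$ and those acting on $X_2$ into $\mathbf G''$. The information received is at least $H(\mathbf G'B|\mathbf G')+H(\mathbf G''X_2|\mathbf G'',B)$. By (P3), this is at least the total number of rows minus 2. Hence $I(X_2;Y_2^\ell)\ge\pi\ell m_2-2$. Divide both bounds by $\ell$ and use the multi-letter formula.

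(iv) For all product inputs, $I(X_1;Y_1|X_2)\le\rho m_1$ and $I(X_2;Y_2)\le m_2$. Together with (iii), this gives the value of $C_{\rm sum}$.

Since $\sigma\ge\rho$, taking $U$ constant in (11) gives $S_{\rm TIN}\lesssim(1+\alpha)\ell$. Uniform inputs attain this value by (P3), because the last $m_1-\ell$ coordinates of $G_1X_1+F$ are free of interference.

For the HK upper bound, note that $\lambda\le1$, so $R_1+R_2\le(1-\lambda)(J_1+J_2)+\lambda J_3$. For each value of $Q$, (11) and $I(X_2;Y_2)\le m_2$ bound the right side, up to $O(\log\ell)$, by

$$\ell+\big[\theta(\alpha+\rho w)+\lambda\rho(1-\theta)-\lambda\sigma w\big]\ell.$$

The bracket is affine in each of $\theta$ and $w$. Its values at the four corners of $[0,1]^2$ are $\lambda\rho$, $\lambda(\rho-\sigma)$, $\alpha$ and $\lambda\rho$. Since $\alpha\sigma\le\rho^2$, we have $\alpha\le\lambda\rho$. Thus $S_{\rm HK}\lesssim(1+\lambda\rho)\ell$.

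For the HK lower bound, take $X_2$ uniform and evaluate two choices using (P3):

1. Uniform $X_1$ and $U=B$ give $J\gtrsim(\alpha+\rho,\,1,\,\alpha+\rho+1-\sigma)\ell$.
2. By Lemma 3, some $x$ has $H(f(x,B))\gtrsim\ell$. Then $X_1=x$ and $U=f(x,B)$ give $J\gtrsim(0,1,1+\rho)\ell$.

Mixing them with weights $\rho/(\rho+\sigma)$ and $\sigma/(\rho+\sigma)$ gives

$$J\gtrsim(\lambda\rho,\;1,\;1+\lambda\rho)\,\ell.\tag{12}$$

This proves the lower bound. ∎

*Completion of the proof of Theorem 1.* We first obtain the edges that do not contain $P_0$, as limits for $\ell\to\infty$.

*The edge $P_1P_2$.* For $\sigma=1$, Lemma 4 gives the limit

$$(h,c)=\frac1{1+\alpha}\Big(1+\frac{\rho(\alpha+\rho)}{1+\rho},\;1+\alpha+\rho\Big).$$

This point meets the last inequality of (5) with equality. It moves from $P_2$ to $P_1$ as $\alpha$ goes from $0$ to $\rho^2$.

*The edge $P_2P_3$.* For $\alpha=0$ the limit is $(1+\rho^2/(\rho+\sigma),\,1+\rho)$. It moves from $P_3$ to $P_2$ as $\sigma$ goes from $\rho$ to $1$.

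*The edge $P_3P_4$.* Define a channel $W'$ with inputs $X_1\in\mathbb F_2^\ell$ and $X_2=(B,B')\in\mathbb F_2^\ell\times\mathbb F_2^N$. Receiver 1 observes $B$ or $B+X_1$, each with probability $\rho'/2$, and otherwise an erasure. Receiver 2 observes $B$ with probability $\rho/2$, and otherwise $\langle X_2\rangle$.

Here $I(X_2;Y_1|X_1)=\rho'H(B)$, so $W'$ is $\rho$-weak by Lemma 2. For all product inputs, $I(X_1;Y_1|X_2)\le\rho\ell/2$ and

$$I(X_1;Y_1)+I(X_2;Y_2)\le\tfrac\rho2(\ell-H(B))+\tfrac\rho2H(B)+(1-\tfrac\rho2)m_2\lesssim\ell.$$

Uniform inputs with $U=B$ give $J\gtrsim(\frac\rho2,1,1+\frac\rho2)\ell$. By (12), the channel $W(0,\rho)$ attains the same triple.

Now let each input have two components. With probability $\pi$, the receivers observe $W(0,\rho)$ applied to the first components. Otherwise they observe $W'$ applied to the second components. For independent $X_1,X_2$, each of $I(X_1;Y_1)$, $I(X_2;Y_2)$, $I(X_2;Y_1|X_1)$ and $I(X_1;Y_1|X_2)$ is the $\pi$-weighted average of its two component values. So this channel is $\rho$-weak, and

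$$S_{\rm TIN}\approx\ell,\qquad C_{\rm sum}\lesssim\big(1+\tfrac\rho2(1+\pi)\big)\ell.$$

Independent HK distributions on the components average their triples. With (5), this gives $S_{\rm HK}\approx(1+\rho/2)\ell$.

To attain the bound on $C_{\rm sum}$ up to $O(\log\ell)$, code separately on the components. The first is $W(0,\rho)^{[\pi]}$, which supports a sum rate $\gtrsim\pi(1+\rho)\ell$ by Lemma 4(iii). The second is $(W')^{[1-\pi]}$, which supports a sum rate $\gtrsim(1-\pi)(1+\rho/2)\ell$ by HK coding. Varying $\pi$ over $[0,1]$ gives the edge.

*The remaining points.* Append to any channel above a noiseless $k$-bit link with input $L$, from transmitter 2 to receiver 2. The channel stays $\rho$-weak. For any conditioning variable $A$ with $(A,L)-X_2-Y_2$,

$$I(X_2L;Y_2L|A)=H(L|A)+I(X_2;Y_2|LA)\le k+I(X_2;Y_2|A),$$

with equality when $L$ is uniform and independent of everything else. So $S_{\rm TIN}$ and $S_{\rm HK}$ increase by exactly $k$. The same holds for $C_{\rm sum}$, by the multi-letter formula.

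Taking $k=\lfloor\tau\ell\rfloor$ with $\tau\ge0$ moves the limiting point along the segment towards $P_0$, which it approaches as $\tau\to\infty$. These segments cover the polygon. ∎

*Remark 1:* The vertex $P_1$ shows that the HK scheme can have a vanishing relative gain over TIN while the true relative gain tends to $\rho/(1+\rho^2)$. For small $\rho$, this is almost the largest gain that any $\rho$-weak channel allows.

### C. Weighted Sum Rates

We next show that condition (2) does not improve the worst-case performance of the HK scheme for any weight. Let $S^{(k)}_{\rm HK}(\mu)$ be $1/k$ times the value of $S_{\rm HK}(\mu)$ for the $k$-fold product channel.

**Theorem 2.** *For every DMZIC and every $\mu>0$,*

$$C(\mu)\le S_{\rm HK}(\mu)+\frac{\mu}{1+\mu}S_{\rm TIN}(\mu).\tag{13}$$

*For each fixed $k\ge1$, the supremum of $C(\mu)/S^{(k)}_{\rm HK}(\mu)$ over DMZICs with $C(\mu)>0$ is $(1+2\mu)/(1+\mu)$. The supremum is unchanged if the channels are required to be $\rho$-weak with $\rho=\min\{1,1/\mu\}$.*

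*Proof.* Apply Lemma 1 to a pair attaining $C(\mu)$. Put

$$T=S_{\rm TIN}(\mu),\qquad g=a'-r,\qquad z=a+d-r,\qquad\Delta=C(\mu)-\mu r-b.$$

By (7), it suffices to show that $\Delta\le\mu T/(1+\mu)$. Since (6) gives $\Delta\le\mu g$, we may assume $g>T/(1+\mu)$. We will prove $\Delta\le T-g$, which then suffices.

From $\mu a'\le T$ we get

$$\mu r\le T-\mu g<\frac T{1+\mu}<g.$$

From (8) and $\mu a+b\le T$ we get $gd\le r(T-\mu a)$, and hence

$$gz\le a(g-\mu r)+r(T-g).\tag{14}$$

If $\mu\le1$, substitute $\mu a\le T-b\le T-g$ into (14). This gives $\mu z\le T-g$, and (6) gives $\Delta\le\mu z$.

If $\mu\ge1$, substitute $a\le r$ into (14) to get $\mu gz\le\mu r(T-\mu r)$. The function $y(T-y)$ increases on $[0,T/2]$, and $\mu r\le T-\mu g\le T/2$. Thus $z\le T-\mu g$, and (6) gives $\Delta\le(\mu-1)g+z\le T-g$.

This proves (13). The upper bound on the supremum follows from $S_{\rm TIN}(\mu)\le S_{\rm HK}(\mu)\le S_{\rm HK}^{(k)}(\mu)$.

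For the lower bound, take $W=W(\rho^2,1)$. Applying (11) for each value of $Q$ shows that every HK pair satisfies

$$\frac{R_1}\rho+R_2\le\Big(\frac1\rho-1\Big)J_1+J_3\lesssim\max_{\theta,w}\,[1+\rho-(1-\theta)w]\,\ell=(1+\rho)\ell.\tag{15}$$

If $\mu\ge1$ and $\rho=1/\mu$, then $S_{\rm HK}(\mu)\lesssim(1+1/\mu)\ell$, whereas Lemma 4(iii) gives $C(\mu)\gtrsim(2+1/\mu)\ell$. If $\mu\le1$ and $\rho=1$, then (15) and $R_2\lesssim\ell$ give $S_{\rm HK}(\mu)\lesssim(1+\mu)\ell$, whereas $C(\mu)\gtrsim(1+2\mu)\ell$. This settles $k=1$.

For general $k$, use $W^{[\pi]}$. Expand each of the four mutual informations in the $k$-letter triple $J$ according to the set $\Sigma$ of uses that survive the added erasure. The event $\Sigma=\{i\}$ has probability at most $\pi$ and yields the single-letter term of $W$ for $(Q,U,X_{1i},X_{2i})$. The events with $|\Sigma|\ge2$ contribute at most

$$\max\{m_1,m_2\}\,\mathbb E\big[|\Sigma|(|\Sigma|-1)\big]\le2\ell k^2\pi^2.$$

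Absorbing a uniform index $i$ into $Q$, we obtain

$$S_{\rm HK}^{(k)}(\mu;W^{[\pi]})\le\pi S_{\rm HK}(\mu;W)+O(k\pi^2\ell),$$

with a constant depending only on $\mu$. By Lemma 4(iii), the lower bounds on $C(\mu)$ are multiplied by $\pi$. Let $\ell\to\infty$ and then $\pi\to0$. ∎

### D. Examples

**Example 1.** Small alphabets suffice to refute (1) for every $\rho\in(0,1]$. Let $X_1$ be a bit, let $X_2=(B,B')$ be a pair of bits, and put $p=\rho/(4-\rho)\le1/3$.

- Receiver 1 observes $B$ or $B\oplus X_1$, each with probability $p$, and otherwise an erasure.
- Receiver 2 observes $B$ with probability $p$, and $B'$ or $B\oplus B'$, each with probability $(1-p)/2$.

Since $H(B')+H(B\oplus B')\ge H(B)$,

$$\rho I(X_2;Y_2)\ge\rho\,\frac{1+p}2H(B)=2pH(B)=I(X_2;Y_1|X_1).$$

So the channel is $\rho$-weak. Moreover,

$$I(X_1;Y_1)+I(X_2;Y_2)\le p(1-H(B))+pH(B)+1-p=1,$$

with equality for uniform inputs.

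Uniform inputs with $U=B$ give $J=(p,1,1+p)$, which meets both single-user bounds. The capacity region is therefore $[0,p]\times[0,1]$. For $\rho=1$, the sum-rate capacity is $4/3$ while (1) gives $1$. This answers the question in [1, Remark 1] in the negative.

**Example 2.** Let $\rho=1$ and $\ell\to\infty$. For $W(0,1)$, the proportions $S_{\rm TIN}:S_{\rm HK}:C_{\rm sum}$ tend to $2:3:4$. For $W(1,1)$, they tend to $2:2:3$.

**Example 3.** The channel $W(\rho^2,1)$ has single-user capacities $C_1\approx(\rho+\rho^2)\ell$ and $C_2\approx\ell$. By Lemma 4(iii), they are simultaneously achievable up to $O(\log\ell)$. By (15), every HK pair satisfies $R_1/C_1+R_2/C_2\le1+\rho+o(1)$. For small $\rho$ and large $\ell$, the normalized capacity region is thus almost a square, while the HK region is almost the time-division triangle.

## IV. The DMIC with Mixed Interference

The definition of mixed interference in [1] combines a Markov chain on the weak link with a mutual information inequality on the strong link. We now use inequalities on both links.

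**Definition 2.** Let $0<\rho\le1$. A DMIC has *$\rho$-mixed interference* if, for all product inputs,

$$I(X_2;Y_1|X_1)\le\rho I(X_2;Y_2|X_1),\qquad I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2).$$

The sum-rate expression of [1, Theorem 3], with time sharing included, is

$$S_{\rm mix}=\sup_{p(q)p(x_1|q)p(x_2|q)}\Big\{I(X_2;Y_2|X_1Q)+\min\{I(X_1;Y_1|Q),I(X_1;Y_2|Q)\}\Big\}.$$

**Theorem 3.** *A DMIC with $\rho$-mixed interference satisfies $S_{\rm mix}\le C_{\rm sum}\le(1+\rho)S_{\rm mix}$. The factor $1+\rho$ cannot be reduced.*

*Proof.* The rate $S_{\rm mix}$ is achieved when both receivers decode message 1 first and receiver 2 then decodes message 2.

For the converse, (9), (10) and the first condition give

$$R_1+R_2-2\epsilon_n\le I(X_1;Y_1|Q)+(1+\rho)I(X_2;Y_2|X_1Q).$$

The Costa–El Gamal lemma gives $I(X_1^n;Y_1^n)\le I(X_1^n;Y_2^n|X_2^n)$. Hence, for the same single-letter distribution,

$$R_1+R_2-2\epsilon_n\le I(X_1X_2;Y_2|Q).$$

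The smaller of these two bounds is at most $S_{\rm mix}+\rho I(X_2;Y_2|X_1Q)\le(1+\rho)S_{\rm mix}$.

For sharpness, take $W(0,1)$ and replace its second output by $(X_1,Y_2)$. Both conditions hold, and the capacity region does not shrink. The minimum in $S_{\rm mix}$ now equals $I(X_1;Y_1|Q)$, so $S_{\rm mix}$ is the TIN rate of $W(0,1)$. Lemma 4 gives $S_{\rm mix}\approx\ell$ and $C_{\rm sum}\gtrsim(1+\rho)\ell$. ∎

## V. Conclusion

For discrete channels, no positive factor in the mutual information condition guarantees that treating interference as noise is sum-rate optimal. For each factor $\rho\in(0,1]$, we have determined the closure of the set of possible proportions among the TIN rate, the HK sum rate and the sum-rate capacity of a DMZIC. The same channels give sharp constants for weighted sums and for mixed interference.

The extremal constructions use growing alphabets and a function obtained by a probabilistic argument. We have not determined the best constants for fixed alphabets, or for the degraded class of [1] at weights $\mu>1$.

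## Appendix

### A. Proof of Lemma 2

The quantity $I(V;\langle V\rangle)=H(GV|G)$ is concave in the distribution of $V$. With the distribution of $g(V)$ fixed, its minimum is therefore attained at a distribution with at most one atom in each fiber of $g$. So we may assume that $V$ has at most $2^\ell$ atoms and that $H(V)=H(g(V))$.

Fix an atom $v$. With probability at least $1-2^{\ell-m_2}\ge1-1/\ell$, no other atom has the same image under $G$. In that case $\Pr(GV=Gv\,|\,G)=p(v)$. Hence

$$H(GV|G)=\sum_vp(v)\,\mathbb E\big[-\log\Pr(GV=Gv\,|\,G)\big]\ge(1-1/\ell)H(V).\qquad∎$$

### B. Proof of Lemma 3

Choose the values of $f$ independently and uniformly, and put $M=2^\ell$. Fix sets $\mathcal A,\mathcal B\subseteq\mathbb F_2^N$ with $|\mathcal A|=K$ and $|\mathcal B|=m$, where $K\le m\le M$. For $x\in\mathcal A$, let $H_x$ be the empirical entropy of the sequence $(f(x,b))_{b\in\mathcal B}$.

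There are $\binom{m+M-1}{m}\le(2eM/m)^m$ types, and a type of entropy $\eta$ contains at most $2^{m\eta}$ sequences. Thus $\mathbb E\,2^{-mH_x}\le(2e/m)^m$. The variables $H_x$ are independent, so Markov's inequality gives

$$\Pr\Big\{\frac1K\sum_{x\in\mathcal A}H_x<\log m-4\Big\}\le(e/8)^{mK}\le2^{-4Nm}.$$

For each $m$ there are at most $2^{N(K+m)}\le2^{2Nm}$ pairs of sets. Since $\sum_{m\ge K}2^{-2Nm}<1$, some $f$ avoids all these events. Fix such an $f$ and a $K$-flat $X$, and write $F=f(X,B)$.

Suppose that all probabilities of $B$ are at most $2^{-t}$ for a real $t\le\ell$. Then

$$H(F|X)\ge t-\log K-5.\tag{16}$$

This is trivial if $2^t<K$. Otherwise it follows from (P1) with $m=\lfloor2^t\rfloor$ and concavity of entropy.

For a general $B$, let $D=\min\{\lfloor-\log p(B)\rfloor,\ell\}$. Given $D=j$, all probabilities of $B$ are at most $2^{-j}/\Pr(D=j)$. Applying (16) conditionally gives

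$$H(F|X)\ge H(F|XD)\ge\mathbb ED-H(D)-\log K-5.$$

Given $D=j<\ell$, the variable $B$ has at most $2^{j+1}$ values. Given $D=\ell$, the observation $\langle B\rangle$ carries at most $m_2$ bits. Hence

$$I(B;\langle B\rangle)\le H(D)+\mathbb ED+\lceil\log\ell\rceil.$$

Since $H(D)\le\log(\ell+1)$ and $\log K=O(\log\ell)$, the last two displays prove the lemma. ∎

## References

[1] F. Zhu and B. Chen, "Capacity bounds and sum rate capacities of a class of discrete memoryless interference channels," arXiv:1303.2087, 2013.

[2] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[3] I. Sason, "On achievable rate regions for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

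[5] R. K. Farsani, "Fundamental limits of communications in interference networks, Part I: Basic structures," arXiv:1207.3018, 2012.

[6] R. K. Farsani, "On the capacity region of the two-user interference channel," arXiv:1302.1837, 2013.

[7] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[8] R. Etkin, D. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] N. Liu and A. Goldsmith, "Capacity regions and bounds for a class of Z-interference channels," arXiv:0808.0876, 2008.

[10] A. Gohari, C. Nair and J. Zhao, "On the capacity region of some classes of interference channels," in *Proc. IEEE ISIT*, 2024.

[11] C. Nair, L. Xia and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," arXiv:1502.02589, 2015.

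[12] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778, 2026.

[13] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[14] H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Inf. Theory*, Tsahkadsor, 1971.

[16] R. Impagliazzo, L. Levin and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. ACM STOC*, 1989.
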